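# Global contraction of uncertain flexible-joint robots and strict-feedback systems under unmatched additive disturbances: dynamic design and static obstruction

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether feedback can make all closed-loop solutions converge to each other, whatever bounded unmeasured disturbance acts on the plant. We first treat strict-feedback systems with measured state, positive diagonal input gains and an additive disturbance in every equation. Their nonlinearities are known only through $C^1$ bounds of arbitrary growth. One smooth dynamic controller makes all such plants globally contracting at a prescribed rate. The incremental $L_p$ gain from the disturbances to the output is as small as desired, independently of their amplitude.

We prove the same for flexible-joint robots with measured positions and velocities. Stiffness and motor inertia are constant and diagonal, and the link inertia satisfies the usual bounds for revolute joints. All of these, as well as gravity and friction, are known only through bounds.

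Controller states are indispensable. Suppose that the link inertia is not constant and the link friction is affine in the velocity. Then, under every $C^1$ static feedback that is time-invariant or periodic, some periodic link and motor torques produce an unstable periodic motion.

**Keywords:** flexible-joint robots, contraction, virtual systems, incremental gain, backstepping, unmatched disturbances

## 1. Introduction

In a flexible-joint robot (FJR) the motors act on the links through springs. External torques on the links are therefore *unmatched*: they enter two integrations away from the control. Without such torques, global tracking is classical; see Spong [1] and Brogliato et al. [2].

Reyes-Báez et al. [3] approach FJRs through contraction analysis [4,5]. Their virtual contraction based control (v-CBC), developed further by Wang et al. [6], makes a *virtual* copy of the robot contracting. Both the actual motion and the reference solve the virtual system, so they converge to each other. Under an unknown torque the reference is no longer such a solution. One then wants contraction of the *actual* closed loop, which gives a unique steady state for every bounded torque and a periodic response to every periodic one. As Duvall and Sontag [7] show, global exponential stability does not imply this.

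Backstepping designs for convergence and incremental stability are given by Pavlov et al. [8], Zamani and Tabuada [9], and Zamani et al. [10]. They use the exact model, and the external input is available to the controller. Giaccagli et al. [11] develop incremental forwarding and apply it to global harmonic regulation with matched disturbances.

Unmatched, unmeasured disturbances are covered by the almost disturbance decoupling theorem of Marino et al. [12]. See Karafyllis et al. [13] for recent work on disturbances of unknown size. These results bound the size of each solution, not the distance between two solutions.

In the present work we solve the incremental problem for additive disturbances, with the full state measured.

- **Theorem 1** gives global contraction and an arbitrarily small incremental output gain for strict-feedback systems with positive diagonal input gains. It needs known local bounds, but no model and no growth condition. Corollary 1 deduces global harmonic regulation.
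- **Theorem 2** does the same for FJRs under Assumption 1 below, with an unknown, non-diagonal and configuration-dependent link inertia.
- **Theorem 3** shows that time-invariant or periodic $C^1$ static feedback cannot do this, even with the exact model, if the link inertia varies and the link friction is affine in the velocity. This covers both controllers tested in [3].

Several ingredients have antecedents. Recursive gain assignment is due to Jiang et al. [14], filtered backstepping to Swaroop et al. [15], and the use of a rising dynamic gain in the Lyapunov function to Praly [16]. The form of our feedback recalls the co-activation of antagonist muscles studied by Hogan [17]. The difficulty specific to contraction is that two solutions have different gains, so the variation of the gain is itself a large perturbation. Lemma 2 overcomes this for arbitrary growth.

Section 2 contains preliminaries and Section 3 the problem statement. The controllers are constructed in Section 4. Section 5 evaluates static feedback, and Section 6 concludes.

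## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the maximum norm and its induced norms. The variation of a map $\psi(t,\xi)$ is $\delta\psi=\partial_\xi\psi\,\delta\xi$. For $\xi\in\mathbb R^l$ let $\langle\xi\rangle=(1+\sum\xi_i^2)^{1/2}$. Then $|\xi|\le\langle\xi\rangle$ and $|\delta\langle\xi\rangle|\le\sqrt l\,|\delta\xi|$.

A family of maps $\psi(t,\xi)$ is **tame** if $\psi$ and $\partial_\xi\psi$ are continuous and
$$|\psi(t,\xi)|+|\partial_\xi\psi(t,\xi)|\le b(|\xi|)$$
for all $t\in\mathbb R$ and all members, with one nondecreasing function $b$. No restriction is placed on the growth of $b$. Sums, products and compositions preserve tameness.

We often use that a locally bounded function on $[0,\infty)$ has a majorant that is smooth, positive and nondecreasing on $\mathbb R$. We also fix
$$\varrho(r)=1+\frac1{1+\mathrm e^r}\in(1,2),\qquad h(r)=-\frac{\varrho'(r)}{\varrho(r)}\in(0,1).$$

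### 2.2 Contraction analysis with inputs

Consider a system and its variational system,
$$\dot Z=F(t,Z)+Ed,\qquad \delta\dot Z=\partial_ZF\,\delta Z+E\,\delta d, \tag{1}$$
with $F$ tame, $E$ constant and $d$ locally integrable.

**Definition 1** (cf. [8]). System (1) is *exponentially convergent with rate $\beta$* if, for each $d$ bounded on $\mathbb R$, it has a solution $\bar Z$ bounded on $\mathbb R$ such that every solution satisfies
$$|Z(t)-\bar Z(t)|\le C'\mathrm e^{-\beta(t-t_0)}|Z(t_0)-\bar Z(t_0)|,\qquad t\ge t_0.$$
Here $C'$ depends only on bounds for $|d|$ and $|Z(t_0)|$.

The solution $\bar Z$ is then unique. Hence it is $T$-periodic whenever $F$ and $d$ are.

Our differential Lyapunov functions $V(t,Z,\delta Z)$ are maxima of finitely many locally Lipschitz terms, each of class $C^1$ where it is positive. A term is *active* if it equals $V$. Where $V>0$, we write $\dot V$ for the largest derivative of an active term along (1). Along solutions, this is the derivative of $V$ almost everywhere. The next lemma is a version of the standard argument of [5].

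**Lemma 1.** *Consider (1) on a closed, convex, forward invariant set. Suppose that a point $Z^*$ of this set is a constant solution for some bounded input $d^*$, and that*
$$\max\{|\delta\nu|,\;C^{-1}\mathrm e^{-C|\nu|}|\delta Z|\}\le V\le C|\delta Z|, \tag{2}$$
$$\dot V\le-\beta V+\gamma|\delta d|\quad\text{wherever }V>0, \tag{3}$$
*where $\nu$ is either zero or a coordinate of $Z$. Then all solutions are forward complete. Any two solutions are joined at time $t$ by a curve of $V$-length at most*
$$C\mathrm e^{-\beta(t-t_0)}|Z(t_0)-Z'(t_0)|+\gamma\int_{t_0}^t\mathrm e^{-\beta(t-s)}|d(s)-d'(s)|\,ds. \tag{4}$$
*Moreover, the system is exponentially convergent with rate $\beta$.*

*Proof.* Join the initial states, and the inputs, by straight lines with parameter $\vartheta\in[0,1]$. While the corresponding solutions exist, their $\vartheta$-derivatives solve the variational system. Integrating (3) in $t$ and $\vartheta$ gives (4).

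Apply this on a compact time interval, starting the homotopy at $(Z^*,d^*)$. By (2), a curve of bounded length issuing from $Z^*$ has bounded $\nu$ and is therefore bounded. So the set of $\vartheta$ up to which the solutions exist on the interval is closed as well as open. This proves forward completeness.

If $d$ is bounded, the same bound is uniform in $t_0$ and $t$. Solutions starting in a bounded set thus remain in a bounded set, on which $V$ is equivalent to $|\delta Z|$. They therefore approach each other at rate $\beta$. The solutions with $Z(-j)=Z^*$ form a Cauchy sequence on compact intervals as $j\to\infty$, and their limit is $\bar Z$. ∎

## 3. Problem statement

### 3.1 Flexible-joint robots and strict-feedback systems

Let $q,\theta\in\mathbb R^n$ be the link and motor positions, and $p$ the link momentum. With constant motor inertia $J$ and external torques $d=(d_\ell,d_m)$, the port-Hamiltonian model of [3] reads
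$$
\begin{aligned}
\dot q&=M^{-1}(q)p,\\
\dot p&=-\tfrac12\nabla_q\big(p^\top M^{-1}(q)p\big)-F_\ell(q,\dot q)+K(\theta-q)+d_\ell,\\
J\ddot\theta&=-F_m(\theta,\dot\theta)-K(\theta-q)+u+d_m.
\end{aligned}\tag{5}
$$
The terms $F_\ell$ and $F_m$ collect gravity and friction.

**Assumption 1.** The robot belongs to a family with the following properties, for some $\kappa\ge1$.

- $M$ is symmetric and $C^2$, and $K,J$ are constant and diagonal.
- The eigenvalues of $M(q),K,J$ lie in $[1/\kappa,\kappa]$, and $|\partial M/\partial q_i|\le\kappa$.
- The families $\partial M/\partial q_i$, $F_\ell$ and $F_m$ are tame.

Fix a reference $q_d$ and feedforward signals $\theta_d,u_d$ on $\mathbb R$. We require $q_d,\theta_d$, their first two derivatives, and $u_d$ to be continuous and bounded. They need not solve (5); for instance, $\theta_d=u_d=0$ is allowed. The measured errors are
$$x=(x_1,x_2,x_3,x_4)=(q-q_d,\ \dot q-\dot q_d,\ \theta-\theta_d,\ \dot\theta-\dot\theta_d).$$

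We also consider strict-feedback systems
$$\dot x_i=f_i(t,x_1,\dots,x_i)+G_i(t,x_1,\dots,x_i)\,x_{i+1}+d_i,\qquad i=1,\dots,N, \tag{6}$$
with $x_i\in\mathbb R^m$ and $x_{N+1}=u$.

**Assumption 2.** The plant (6) belongs to a family in which each $G_i$ is diagonal and positive, and $f_i,G_i,G_i^{-1}$ are tame.

### 3.2 Control problem and proposed solution

**Problem.** Find one controller for the whole family, using $x$ but not $d$, that makes the closed loop exponentially convergent at a prescribed rate. In addition, solutions with the same initial state should satisfy
$$\|x_1-x_1'\|_{L_p}\le\gamma_0\|d-d'\|_{L_p},\qquad 1\le p\le\infty,$$
for a prescribed $\gamma_0>0$ and all $d,d'$.

**Proposed solution.** Each disturbed error is followed by a virtual state whose derivative is known, and the next reference is computed from that state. Scalar gain states dominate the unknown Jacobians. When a gain is too small, it rises so quickly that the decrease of its weight $\varrho$ provides the contraction.

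## 4. Control design and convergence analysis

### 4.1 Differential gain assignment

The following pointwise lemma is used in every step of the design.

**Lemma 2.** *Let $l\ge1$, $0<c\le1$, and let $b:[0,\infty)\to[1,\infty)$ be nondecreasing. There are smooth scalar functions $\alpha(z,r)$ on $\mathbb R^2$ and $R(\xi,r)$ on $\mathbb R^l\times\mathbb R$, with $\alpha(0,r)=0$, that have the following properties, where $b=b(|\xi|)$.*

*(a) If $|\delta\xi|\le|\delta r|$, then $\delta r\,\delta R\le-b\,\delta r^2$.*

*(b) Let $U>0$ and $\varsigma=\pm1$. If $|z|\le2|\xi|$, $|\delta r|\le U$ and $\varsigma\,\delta z\ge cU$, then*
$$\varsigma\,\delta\alpha\le0,\qquad b^{-1}\varsigma\,\delta\alpha-h(r)R\,U\le-b\,(1+|\alpha|)\,U.$$

*(c) The function $R(\xi,\cdot)$ has exactly one zero, and this zero is 1-Lipschitz in $\xi$.*

*Proof.* Put $\mathcal N=\langle\xi\rangle/(2\sqrt l)$, so that $|\delta\mathcal N|\le|\delta\xi|/2$. Choose a nondecreasing $B$ with $B(\mathcal N)\ge\max\{b(|\xi|),4|\xi|/c\}$, and write $B_s=B(2s)$. Define
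$$\alpha(z,r)=\Lambda(r-2z/c)-\Lambda(r+2z/c),\qquad R(\xi,r)=\Psi(\mathcal N-r)-\Pi(r). \tag{7}$$
Here $\Pi,\Lambda,\Psi$ are smooth and increasing on $\mathbb R$, with $\Pi(0)=0$ and $\Lambda,\Psi>0$. They are chosen in this order so that, for $s\ge0$,
$$
\begin{gathered}
\Pi'(s)\ge B_s,\qquad \Lambda'(s)\ge B_s\big[\Pi(s)+B_s(1+\Lambda(s))\big],\\
\Psi'(s)\ge2B_s,\qquad \Psi(s)\min_{|r|\le s}h(r)\ge\Pi(s)+B_s\big(1+\Lambda(s+B_s)\big).
\end{gathered}\tag{8}
$$
For $\Lambda$, take $\exp\int_0^s\Lambda_0$, where $\Lambda_0$ is a smooth positive majorant of $B_s(\Pi(s)+2B_s)$. For $\Psi$, take $\mathrm e^s$ times a sufficiently large smooth, positive, nondecreasing function.

Under the hypothesis of (a),
$$\delta r\,\delta R\le-\big(\tfrac12\Psi'(\mathcal N-r)+\Pi'(r)\big)\delta r^2.$$
For (b), let $\Sigma=\Lambda'(r-2z/c)+\Lambda'(r+2z/c)$. Then $\partial_z\alpha=-2\Sigma/c$ and $|\partial_r\alpha|\le\Sigma$, however fast $\Lambda$ grows. With $a=r+2|z|/c$ we obtain
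$$\varsigma\,\delta\alpha\le-\Sigma U\le-\Lambda'(a)U,\qquad|\alpha|\le\Lambda(a),\qquad r\le a\le r+B(\mathcal N).$$

Suppose first that $r\ge\mathcal N/2$. Then $b\le B_r\le B_a$ and $-hR\le\Pi(a)$. The first line of (8) gives (a) and (b).

Suppose next that $r<\mathcal N/2$, and let $s=\mathcal N-r$. Then $|r|\le s$ and $\mathcal N\le2s$. Hence $b\le B_s$, $a\le s+B_s$ and $-hR\le-h\Psi(s)+\Pi(s)$. The second line of (8) gives (a) and (b).

Finally, (a) implies $\partial_rR\le-1$, so the zero exists, is unique and is smooth in $\xi$. Along its graph $\delta R=0$, so (a) forces $|\delta r|\le|\delta\xi|$. ∎

From now on, $\alpha$ acts componentwise on a vector $z$, with a common scalar $r$.

### 4.2 Controller design for strict-feedback systems

Consider one stage
$$\dot e=f(t,\eta,e)+G(t,\eta,e)\,x^++d,\qquad e,x^+,d\in\mathbb R^m, \tag{9}$$
where $\eta$ is a vector of measured signals, possibly empty. We attach to it the virtual system
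$$\dot z=-\epsilon\,\hat\alpha(w,\hat r),\qquad\dot r=R(\xi,r),\qquad\dot{\hat r}=\hat R\big((\xi,r),\hat r\big), \tag{10}$$
where
$$w=(e-z)/\epsilon,\qquad e^+=x^+-\alpha(z,r),\qquad\xi=(\eta,e,w,e^+).$$
Put $Y=(e,w,r,\hat r)$. The time derivative of $\alpha(z,r)$ is a fixed smooth function of $(\eta,Y,e^+)$. In particular, it involves neither the plant nor $d$.

**Proposition 1.** *Let $G$ be diagonal and positive, let $f,G,G^{-1}$ be tame, and let $\lambda>0$ be a nondecreasing function. Take $\epsilon=1/4$ and*
$$V_Y=\max\{\varrho(r)|\delta e|,\ \varrho(\hat r)|\delta w|,\ |\delta r|,\ |\delta\hat r|\}.$$
*The pairs $(\alpha,R)$ and $(\hat\alpha,\hat R)$ can be chosen from Lemma 2 so that, for the whole family and wherever $V_Y>0$,*
$$V_Y\ge\max\{|\delta\eta|,|\delta e^+|\}\quad\Longrightarrow\quad\dot V_Y\le-\lambda(|\eta|)V_Y+8|\delta d|. \tag{11}$$

*Proof.* We have $\dot e=G\alpha+\psi+d$ with $\psi=f+Ge^+$. As a function of $\xi$, the map $\psi$ is tame and does not depend on the choice of $\alpha$. Let $g_j$ be the diagonal entries of $G$, and let a nondecreasing $b_0(|\xi|)$ bound $|\partial_\xi\psi|$, $|\partial_\xi g_j|$ and $1/g_j$. Apply Lemma 2 with $c=1/4$ and $b=1+2b_0+\lambda$.

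Put $U=V_Y$, so that $|\delta\xi|\le U$. If $|\delta r|$ is active, use Lemma 2(a). If $\varrho(r)|\delta e_j|$ is active, let $\varsigma$ be the sign of $\delta e_j$. Since $z=e-w/4$, we have $|z|\le2|\xi|$ and $\varsigma\delta z_j\ge U/2-U/4$. By Lemma 2(b), the derivative of this term is
$$
\begin{aligned}
&-hRU+\varrho\varsigma\,(g_j\delta\alpha_j+\alpha_j\delta g_j+\delta\psi_j+\delta d_j)\\
&\qquad\le-hRU+b^{-1}\varsigma\delta\alpha_j+2b_0(1+|\alpha_j|)U+2|\delta d|\\
&\qquad\le-\lambda(|\eta|) U+2|\delta d|.
\end{aligned}
$$

Now that $\alpha$ is fixed, write
$$\dot w=\hat\alpha(w,\hat r)+4(G\alpha+\psi)+4d.$$
The middle term is tame in $(\xi,r)$, and $|\delta(\xi,r)|\le U$. The same argument, with $G=I$ and $w$ in place of both $e$ and $z$, provides $(\hat\alpha,\hat R)$ and bounds the remaining terms. ∎

**Theorem 1.** *Let Assumption 2 hold and let $\beta>0$. There are a smooth time-invariant controller*
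$$\dot\chi=\Phi(x,\chi),\qquad u=\Upsilon(\chi),\qquad\chi\in\mathbb R^{N(m+2)},$$
*and a global diffeomorphism $(x,\chi)\mapsto Z$ with first block $x_1$, both common to the whole family, with the following property. For every plant of the family and all locally integrable disturbances, solutions are forward complete, and any two satisfy*
$$|Z(t)-Z'(t)|\le2\mathrm e^{-\beta(t-t_0)}|Z(t_0)-Z'(t_0)|+8\int_{t_0}^t\mathrm e^{-\beta(t-s)}|d(s)-d'(s)|\,ds. \tag{12}$$
*The closed loop is exponentially convergent with rate $\beta$, and its incremental $L_p$ gain from $d$ to $x_1$ is at most $8/\beta$ for $1\le p\le\infty$. If all $f_i(t,0)$ vanish and $d=0$, then $x\to0$ exponentially.*

*Proof.* Set $e_1=x_1$ and $\eta_i=(Y_1,\dots,Y_{i-1})$. Suppose that the stages before $i$ have been designed, and let $e_i=x_i-\alpha_{i-1}(z_{i-1},r_{i-1})$, with $\alpha_0=0$. Then $x_1,\dots,x_i$ and $\dot\alpha_{i-1}$ are fixed smooth functions of $(\eta_i,e_i)$. Therefore
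$$\dot e_i=f_i-\dot\alpha_{i-1}+G_ix_{i+1}+d_i$$
has the form (9). Apply Proposition 1 with $\lambda=\beta$. At the last stage take $u=\alpha_N(z_N,r_N)$, so that $e_{N+1}=0$.

The map to $Z=(Y_1,\dots,Y_N)$ has the smooth inverse given by $z_i=e_i-w_i/4$ and $x_i=e_i+\alpha_{i-1}$. The function $V=\max_iV_{Y_i}$ satisfies $|\delta Z|\le V\le2|\delta Z|$. Every active block satisfies the premise of (11), so $\dot V\le-\beta V+8|\delta d|$.

At $x=0$ and $z_1=\dots=z_N=0$, all $e_i$ and $w_i$ vanish. Lemma 2(c) determines equilibrium values of $r_1,\hat r_1,r_2,\dots$ in turn. This gives a constant solution for the bounded input $d_i^*=-f_i(t,0)$. Lemma 1 and Young's convolution inequality complete the proof. ∎

The recursion can also start from an internal model, as used for harmonic regulation in [11].

**Corollary 1.** *Let Assumption 2 hold, with all plants $T$-periodic in $t$, and let $H\in\mathbb N$. There is one smooth dynamic controller such that, for every plant and every bounded $T$-periodic $d$, all solutions converge exponentially to a $T$-periodic solution along which the Fourier coefficients of $x_1$ of orders $0,\pm1,\dots,\pm H$ vanish.*

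*Proof.* Add a system $\dot Y_0=\Omega Y_0+\Gamma x_1$. For each component of $x_1$, it has a controllable single-input block with eigenvalues $2\pi\mathrm ij/T$, $|j|\le H$. By pole placement and a linear change of coordinates, we may assume that $|\Gamma|\le\beta$ and that $\Omega+\Gamma K_0$ is real diagonal with entries at most $-2\beta$.

Put $e_1=x_1-K_0Y_0$. Then $|\delta Y_0|$ decreases at rate $\beta$ whenever $|\delta Y_0|\ge|\delta e_1|$. Repeat the preceding proof with $Y_0$ included in every $\eta_i$ and $|\delta Y_0|$ included in $V$.

Along the periodic solution, multiply each block by a left eigenvector and by the corresponding factor $\mathrm e^{-2\pi\mathrm ijt/T}$, and integrate over a period. By controllability the eigenvector does not annihilate the input vector, so the Fourier coefficient vanishes. ∎

**Remark 1.** Additivity of the disturbances cannot simply be dropped. Consider $\dot x=u+d_1+xd_2$ with any time-invariant $C^1$ dynamic controller, and a closed-loop equilibrium for $d=0$ with $x=x^*$. The constant disturbance $d_2=S$, $d_1=-Sx^*$ preserves this equilibrium and adds $S$ to the trace of its Jacobian. For large $S$ the equilibrium is unstable.

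### 4.3 Controller design for uncertain FJRs

Theorem 1 does not cover (5) when $M$ is unknown. The momentum is then not available, and in velocity coordinates both the spring torque and $d_\ell$ are multiplied by the full matrix $M^{-1}(q)$.

We first construct a norm on momenta that decreases under every decentralized damping, even when the velocities are slightly misread. The idea is related to boundedness results for products of projections [18].

**Lemma 3.** *Let $M$ be symmetric with eigenvalues in $[1/\kappa,\kappa]$. Put $\tau=1/(16\kappa^2)$, $\gamma_i=1+\tau^i$ and $c_0=\tau^{n/2}/3$. For $\sigma\in\mathbb R^n$ and nonempty $\mathcal I\subseteq\{1,\dots,n\}$, define*
$$W_{\mathcal I}(\sigma)=\big(4\kappa\gamma_{|\mathcal I|}\,\sigma_{\mathcal I}^\top(M_{\mathcal{II}})^{-1}\sigma_{\mathcal I}\big)^{1/2},\qquad W=\max_{\mathcal I}W_{\mathcal I},\qquad y=M^{-1}\sigma.$$
*Then $|y|\le W/2$. If $W_{\mathcal I}=W>0$, then for every $j\in\mathcal I$,*
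$$|\partial_jW_{\mathcal I}|\ge c_0,\qquad\operatorname{sgn}(\partial_jW_{\mathcal I})\,y_j\ge c_0W.$$

*Proof.* Let $y^{\mathcal I}$ be the $M$-orthogonal projection of $y$ onto the vectors supported in $\mathcal I$. Its entries in $\mathcal I$ are $(M_{\mathcal{II}})^{-1}\sigma_{\mathcal I}$. With $Q_{\mathcal I}=\|y^{\mathcal I}\|_M^2$ we have $W_{\mathcal I}^2=4\kappa\gamma_{|\mathcal I|}Q_{\mathcal I}$. The full index set gives $|y|\le W/2$.

Let $\mathcal I$ be active, $i=|\mathcal I|$ and $j\in\mathcal I$. Comparison with the full set and Pythagoras' theorem give $\|y-y^{\mathcal I}\|_M^2\le\tau^iQ_{\mathcal I}$. Hence
$$|y_j-y_j^{\mathcal I}|^2\le\kappa\tau^iQ_{\mathcal I}.$$
Deleting the $j$-th entry of $y^{\mathcal I}$ gives a vector supported in $\mathcal I\setminus j$. Comparison with this smaller set, with $Q_\emptyset=0$, therefore gives
$$\kappa|y_j^{\mathcal I}|^2\ge Q_{\mathcal I}-Q_{\mathcal I\setminus j}\ge\Big(1-\frac{\gamma_i}{\gamma_{i-1}}\Big)Q_{\mathcal I}\ge\frac{\tau^{i-1}}4Q_{\mathcal I}.$$
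It follows that $|y_j-y_j^{\mathcal I}|\le|y_j^{\mathcal I}|/2$. Since $W^2\le8\kappa Q_{\mathcal I}$, it also follows that $|y_j^{\mathcal I}|\ge2c_0W$. Finally, $\partial_jW_{\mathcal I}=4\kappa\gamma_iy_j^{\mathcal I}/W$. ∎

**Theorem 2.** *Let Assumption 1 hold, fix $q_d,\theta_d,u_d$ as in Section 3.1, and let $\beta>0$. There is a smooth controller*
$$\dot\chi=\Phi(x,\chi),\qquad u=u_d+\Upsilon(\chi),\qquad\chi\in\mathbb R^{3n+7}\times[0,\infty),$$
*such that the following hold for every robot of the family.*

*(i) Solutions are forward complete for all locally integrable torques. Two solutions with the same initial state satisfy*
$$|q(t)-q'(t)|\le C\int_{t_0}^t\mathrm e^{-\beta(t-s)}|d(s)-d'(s)|\,ds, \tag{13}$$
*where $C$ depends only on $n$ and $\kappa$. All incremental $L_p$ gains from $d$ to $q$ are thus at most $C/\beta$.*

*(ii) The closed loop is exponentially convergent with rate $\beta$.*

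*(iii) If $(q_d,\theta_d,u_d)$ solves (5) with $d=0$, then $x\to0$ exponentially from every initial state when $d=0$.*

*Proof.* Throughout, $C$ denotes constants depending only on $n$ and $\kappa$.

**Step 1: Controller and differential Lyapunov function.** Choose $C_1=C_1(n,\kappa)\ge1$ with $|M^{-1}(\delta M)e|\le C_1|e||\delta q|$. Put
$$\epsilon=\frac{c_0}2,\qquad\mu_0=\frac\epsilon{24C_1},\qquad k=\frac{4\sqrt{7n+7}}{\mu_0},\qquad\lambda(s)=\beta(1+ks).$$

The controller has an additional scalar state $\nu\ge0$. Its first stage is
$$\dot r_1=R_1\big((x_1,\nu/2),r_1\big),\qquad e_2=x_2-\alpha_1(x_1,r_1),\qquad Y_1=(x_1,r_1).$$
Stages $i=2,3,4$ have the form (10), with $\eta_i=(\nu,Y_1,\dots,Y_{i-1})$ and $x^+=x_{i+1}$, where $x_5=u-u_d$. Stage 2 uses the above $\epsilon$, and stages 3 and 4 use $1/4$. The torque is $u=u_d+\alpha_4(z_4,r_4)$.

Let $X=(Y_1,\dots,Y_4)\in\mathbb R^{7n+7}$ and $L=\log\langle X\rangle$. Set
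$$\dot\nu=-\beta\nu+\varphi(L-k\nu)\,\Theta(L-k\nu/2). \tag{14}$$
Here $\varphi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\Theta$ is smooth, positive and nondecreasing, so $\{\nu\ge0\}$ is forward invariant. We choose the four stages in order, and $\Theta$ last.

For the analysis only, introduce the momentum error of [3],
$$\sigma=M(q)e_2=p-M(q)(\dot q_d+\alpha_1).$$
It satisfies
$$\dot\sigma=K\alpha_2(z_2,r_2)+\psi(t,\xi_2)+d_\ell,$$
where $\psi$ is tame once stage 1 is fixed. In the coordinates
$$Z=(\nu,Y_1,\sigma,z_2,r_2,\hat r_2,Y_3,Y_4),$$
the closed loop has the form (1).

Define
$$y=M^{-1}\delta\sigma,\qquad v=(y-\delta z_2)/\epsilon,\qquad\zeta=-M^{-1}(\delta M)e_2.$$
Then
$$\delta z_2=y-\epsilon v,\qquad\delta e_2=y+\zeta,\qquad\delta w_2=v+\zeta/\epsilon. \tag{15}$$
With $W$ from Lemma 3 for $M=M(q)$, put
$$
\begin{aligned}
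V_1&=\max\{\varrho(r_1)|\delta x_1|,\ |\delta r_1|\},\\
V_2&=\max\{\varrho(r_2)W(\delta\sigma),\ 2\varrho(\hat r_2)|v|,\ |\delta r_2|,\ |\delta\hat r_2|\},
\end{aligned}
$$
and, with $\mu=\mu_0\mathrm e^{-k\nu}\le1$,
$$V=\max\{|\delta\nu|,\ \varrho(\nu)V_1,\ \mu V_2,\ \mu V_{Y_3},\ \mu V_{Y_4}\}. \tag{16}$$
This function satisfies (2) and $|\delta q|\le V$. Writing $U=V/\mu$, we have everywhere
$$|y|,|v|\le U/2,\qquad|\zeta|\le C_1|X|V,\qquad|\delta X|\le(\mathrm e^{k\nu}+|X|)V/\mu_0. \tag{17}$$
We shall show that each active term of (16) has derivative at most $-\beta V+C|\delta d|$.

**Step 2: The four stages where $L\le k\nu+1$.** Here $|X|\le3\mathrm e^{k\nu}$. Hence (15) and (17) give
$$|\zeta|\le\epsilon U/8,\qquad|\delta X|\le U,\qquad|\delta\nu|\le U.$$
Since $\dot\nu\ge-\beta\nu$, the logarithmic derivatives of the weights $\varrho(\nu)$ and $\mu$ are at most $k\beta\nu$. It is therefore enough to obtain the rate $\lambda(\nu)$ in each active stage. We always take $b\ge\lambda(\nu)$ in Lemma 2, so part (a) covers the terms $|\delta r_i|$ and $|\delta\hat r_i|$.

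*Link positions.* If stage 1 is active, then $V_1\ge V/2$. Thus $|\delta(x_1,\nu/2)|\le V_1$ and $|\delta e_2|\le2V_1/\mu$. We have $\dot x_1=\alpha_1+e_2$. Apply Lemma 2 with $V_1$ in place of $U$, with $c=1/2$, and with
$$b(s)=\lambda(2s)+4\mathrm e^{2ks}/\mu_0.$$
The derivative of an active term $\varrho(r_1)|\delta x_{1j}|$ is then at most $(-b+4/\mu)V_1\le-\lambda(\nu)V_1$.

*Link momenta.* Suppose that $\varrho(r_2)W_{\mathcal I}(\delta\sigma)=U$. For $j\in\mathcal I$, let $\varsigma_j$ be the sign of $\partial_jW_{\mathcal I}$. Lemma 3 and (15) give
$$\varsigma_j\delta z_{2j}\ge c_0U/2-\epsilon U/2=c_0U/4.$$
The gradient of $W_{\mathcal I}$ is bounded by $C$. The dependence of $W_{\mathcal I}$ on $M$ contributes at most $C|\dot M|U$, and $|\dot M|$ is bounded in terms of $|\xi_2|$. So the derivative of the term is at most
$$-h(r_2)R_2U+\varrho(r_2)\sum_{j\in\mathcal I}K_{jj}\,|\partial_jW_{\mathcal I}|\,\varsigma_j\delta\alpha_{2j}+b_0(|\xi_2|)U+C|\delta d|,$$
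with a nondecreasing $b_0$ independent of $(\alpha_2,R_2)$.

Apply Lemma 2 with $c=c_0/4$ and $b=b_0+\lambda+\kappa/c_0$. Each summand is nonpositive, and its coefficient is at least $c_0/\kappa\ge1/b$. Keeping a single summand gives the bound $-\lambda(\nu)U+C|\delta d|$.

*Virtual link velocities.* We have
$$\dot v=\delta\hat\alpha_2+\dot y/\epsilon,\qquad\dot y=M^{-1}(\delta\dot\sigma-\dot My).$$
Since $\alpha_2$ is now fixed, $4|\dot y|/\epsilon\le b_1(|(\xi_2,r_2)|)U+C|\delta d|$ for some nondecreasing $b_1$. Suppose that $2\varrho(\hat r_2)|v_j|=U$, and let $\varsigma$ be the sign of $v_j$. Then $\varsigma\delta w_{2j}\ge U/4-U/8$. Lemma 2 with $c=1/8$ and $b=1+b_1+\lambda$ again gives the bound $-\lambda(\nu)U+C|\delta d|$.

*Motors.* With a tame $f_4$, the equations
$$\dot e_3=-\dot\alpha_2+x_4,\qquad\dot e_4=f_4(t,x)-\dot\alpha_3+J^{-1}(u-u_d)+J^{-1}d_m$$
have the form (9). An active stage has $V_{Y_i}=U$, so Proposition 1 applies.

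**Step 3: The four stages where $L>k\nu+1$.** Put $s=L-k\nu/2$. Then $L\le2s$ and $k\nu\le2s$, so $(X,\nu)$ is bounded in terms of $s$.

The terms of $V$ depend on the base point only through $q$, $\nu$ and the gain states, whose equations do not contain $d$. Moreover, $\Theta$ occurs in no closed-loop equation other than (14). With the weights $\varrho(\nu)$ and $\mu$ held fixed, the derivative of any active stage term is therefore at most $B_*(s)V+C|\delta d|$. The function $B_*$ is nondecreasing, common to the family and independent of $\Theta$.

Choose $\Theta$ so that
$$h(\nu)\big(\Theta(s)-\beta\nu\big)\ge B_*(s)+\beta\qquad\text{for }0\le\nu\le2s/k.$$
In this region $\dot\nu=\Theta(s)-\beta\nu>0$. Since $k>1>h$, both weights have logarithmic derivative at most $-h(\nu)\dot\nu$. The required bound follows.

**Step 4: The term $|\delta\nu|$ and conclusion.** Suppose that $|\delta\nu|=V$. If $L\le k\nu$, the last term of (14) has zero variation. Otherwise (17) gives
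$$|\delta L|\le\sqrt{7n+7}\,\frac{|\delta X|}{\langle X\rangle}\le\frac{kV}2.$$
Hence the variations of $L-k\nu$ and $L-k\nu/2$ are zero or opposite in sign to $\delta\nu$. Since $\varphi$ and $\Theta$ are nonnegative and nondecreasing, $\frac d{dt}|\delta\nu|\le-\beta V$ in both cases. This proves (3) with $\gamma=C$.

It remains to find a constant solution. Set $x=0$ and $z_2=z_3=z_4=0$. For each $\nu$, Lemma 2(c) determines equilibrium values of $r_1,r_2,\hat r_2,\dots,\hat r_4$ in turn, as Lipschitz functions of $\nu$. After substitution, the right side of (14) is nonnegative at $\nu=0$ and equals $-\beta\nu$ for large $\nu$. It therefore has a zero.

The resulting point is a constant solution for the bounded input $d^*$ with which $(q_d,\theta_d,u_d)$ solves (5). The change of coordinates $(x,\chi)\mapsto Z$ and its inverse are Lipschitz on bounded sets, uniformly in $t$. Lemma 1 now gives (i) and (ii), and (iii) is the case $d^*=0$. ∎

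## 5. Evaluation of static feedback

### 5.1 An obstruction

Fast vibration of a mechanism creates an effective potential, as in Kapitza's pendulum [19]. If the inertia varies, this potential has arbitrarily large negative stiffness at some configuration. We show that feedback without memory cannot withstand such a stiffness being switched on and off.

We use the theorem of Berger and Wang [20]. For a bounded set $\mathcal M$ of square matrices, it states that
$$\lim_{j\to\infty}\ \sup_{A_i\in\mathcal M}|A_1\cdots A_j|^{1/j}=\limsup_{j\to\infty}\ \sup_{A_i\in\mathcal M}\operatorname{spr}(A_1\cdots A_j)^{1/j},$$
where $\operatorname{spr}$ denotes the spectral radius.

**Theorem 3.** *Consider one robot satisfying Assumption 1, with $M$ not constant and $F_\ell$ affine in $\dot q$. Let $u=u(t,q,p,\theta,\dot\theta)$ be any globally defined $C^1$ feedback that is $T$-periodic in $t$, possibly time-invariant. For every $\lambda_0>0$ there are continuous periodic torques $(d_\ell,d_m)$ for which the closed loop has a periodic solution with a Floquet exponent of real part greater than $\lambda_0$.*

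*In particular, the closed loop is not exponentially convergent. It has no finite incremental $L_p$ gain from $d$ to $q$, for any $1\le p\le\infty$ and any initial state.*

*Proof.* **Step 1: Two variational modes.** Choose $p_0$ so that $\phi(q)=\frac12p_0^\top M^{-1}(q)p_0$ is not constant. Being bounded, $\phi$ is not convex. Hence there are $q_0$, $v_0\ne0$ and $s_0>0$ with
$$\nabla^2\phi(q_0)\,v_0=-s_0M(q_0)v_0.$$

Let $A(t,p)$ be the closed-loop Jacobian at $(q_0,p,0,0)$. Put $A_0(t)=A(t,0)$, and let $A_1(t)$ be the mean of $A(t,ap_0\cos\vartheta)$ over $\vartheta\in[0,2\pi]$, where $a>0$. Consider
$$\delta\dot x=A_{i(t)}(t)\,\delta x,\qquad\delta x=(\delta q,\delta p,\delta\theta,\delta\dot\theta),$$
for piecewise constant signals $i(t)\in\{0,1\}$.

In the link rows of $A$, the terms linear in $p$ average to zero. The only quadratic term is the Hessian of the kinetic energy in $q$. Thus $y=v_0^\top M(q_0)\delta q$ satisfies
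$$\dot y=c_1\delta x,\qquad\ddot y=c_2\delta x+i(t)\,Sy,\qquad S=a^2s_0/2, \tag{18}$$
with constant rows $c_1,c_2$ independent of $a$.

**Step 2: An estimate for mode 0.** Let $\mathcal Y$ be the space of all outputs $y:\mathbb R\to\mathbb R$ of mode 0. Its dimension is at most $4n$, and the shift by $T$ acts invertibly on it. By the Cayley–Hamilton theorem, an element that vanishes on an interval of length $4nT$ vanishes identically.

So $\max_{[T,(4n+1)T]}|y|$ is a norm on $\mathcal Y$, and a multiple of it bounds $\max_{[0,T]}(|\dot y|+|\ddot y|)$. Put $\lambda_1=\lambda_0+1$. By shift invariance there is $C_0>0$, independent of $a$, such that
$$|\dot y(t)|+|\ddot y(t)|\le C_0\sup_{s\ge t}\mathrm e^{-\lambda_1(s-t)}|y(s)|\qquad(y\in\mathcal Y,\ t\in\mathbb R). \tag{19}$$

**Step 3: Growth under switching.** Fix $\delta x(0)$ with $y(0)\ne0$. Let $m_0$ be the supremum of $\mathrm e^{-\lambda_1t}|y(t)|$ over $t\ge0$ and all signals, and suppose that it is finite. Any signal can be continued by mode 0 from any time $t$. Hence (19) gives, for every signal,
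$$|c_1\delta x(t)|+|c_2\delta x(t)|\le C_0m_0\mathrm e^{\lambda_1t}.$$

Choose a signal and a time $t_1$ with $|y(t_1)|\ge m_1/2$, where $m_1=m_0\mathrm e^{\lambda_1t_1}$. We may assume $y(t_1)>0$. Continue in mode 1 for a time $\Delta=\min\{1/\lambda_1,1/(12C_0)\}$. On this interval $|\dot y|$ and $|c_2\delta x|$ are at most $3C_0m_1$, so $y\ge m_1/4$. Integrating (18) gives
$$(S/4-3C_0)\,\Delta\le6C_0.$$
This is false for large $a$. Fix such an $a$; then $m_0=\infty$.

The transition matrices over $[0,T]$ of all signals form a bounded set. Since $m_0=\infty$, the left side of the Berger–Wang identity is at least $\mathrm e^{\lambda_1T}$. So some $jT$-periodic signal $i(t)$ has a monodromy matrix of spectral radius greater than $\mathrm e^{\lambda_0jT}$.

**Step 4: Realization by torques.** Let $\iota:\mathbb R\to[0,1]$ be smooth, $jT$-periodic, and equal to $i$ outside a set of small measure in each period. For $\omega\in\frac{2\pi}{jT}\mathbb N$, consider the motion
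$$q(t)=q_0+\frac a\omega\,\iota(t)\sin(\omega t)\,M^{-1}(q_0)p_0,\qquad\theta(t)=0.$$
It is a closed-loop solution for the continuous periodic torques obtained by solving (5) for $d$. Its momentum is $a\,\iota(t)p_0\cos\omega t+O(1/\omega)$.

As $\omega\to\infty$, the Jacobians along this motion remain bounded and converge weakly to the mean of $A(t,a\,\iota(t)p_0\cos\vartheta)$ over $\vartheta$. Their transition matrices therefore converge. As the exceptional set shrinks, the limiting monodromy matrix tends to that of Step 3. Continuity of the spectral radius proves the first claim.

For the last claim, note that $d$ can produce any smooth motion, so the periodic solution can be reached from any initial state. Likewise, a compactly supported $\delta d$ steers the variational system from zero onto the real or imaginary part of a growing Floquet solution. The component $\delta q$ of that Floquet solution is not identically zero, because $\delta q\equiv0$ and $\delta d=0$ imply $\delta p\equiv0$ and $K\delta\theta\equiv0$. For one of the two parts, the $L_p$ norm of $\delta q$ on $[t_0,t]$ is thus unbounded in $t$. Differentiating a finite incremental gain inequality would bound it. ∎

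**Remark 2.** The condition on $M$ is sharp for robots with constant viscous friction and a gravity potential of bounded Hessian. Suppose that $M$ is constant and the model is known, and cancel the motor dynamics. In the coordinates $(q,\dot q,M^{-1}K\theta,M^{-1}K\dot\theta)$, the robot is a chain of four integrators with a globally Lipschitz function of $(q,\dot q)$ in the second equation. Standard linear high-gain feedback with gain $g$ gives, after scaling, the Jacobian $gA_H+O(1)$ with $A_H$ Hurwitz. For large $g$ it contracts in a constant metric, for every $d$.

**Remark 3.** Controller states are needed in Theorem 1 as well, already for
$$\dot x_1=x_1^2+x_2+d_1,\qquad\dot x_2=u+d_2.$$
Take as modes the closed-loop Jacobians at $(0,0)$ and $(S/2,0)$, and let $y=\delta x_1$. Then $\dot y=\delta x_2+i(t)Sy$. As in Step 3, finiteness of $m_0$ gives $|\delta x_2|\le3C_0m_1$ and $|y|\le3m_1$ on $[t_1,t_1+1/\lambda_1]$. In mode 1 this is impossible for large $S$. Smoothing the resulting periodic switching gives an unstable periodic solution.

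### 5.2 The two-link arm

The model used in the experiments of [3] has $M_{11}=a_1+a_2+2b\cos q_2$ with $b\ne0$, and constant damping. Both controllers tested there are smooth static feedbacks with a sinusoidal reference. By Theorem 3, no choice of their gains makes the modelled arm exponentially convergent under all bounded external torques. This does not conflict with the contraction of their virtual system. Theorem 2 applies to the same arm, with any positive diagonal stiffness, and needs only bounds on its parameters.

## 6. Conclusions

Under Assumptions 1 and 2, smooth dynamic state feedback makes the actual closed loop contracting under unmatched additive disturbances of any size. The incremental output gain can be made arbitrarily small, and only bounds on the model are needed. For FJRs with varying inertia and viscous link friction, time-invariant or periodic $C^1$ static feedback cannot achieve this.

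The results settle existence and do not provide a practical tuning. The gains grow very quickly, the measurements are assumed exact, and the actuators are unbounded. The amplitude-independent incremental gain concerns the output, not the control effort or the other physical states. The obstruction uses torques on both links and motors, with no prescribed bound on their amplitude.
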